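# Sharp Convergence Conditions for the M-Resolvent Algorithm for Strongly Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $M$-resolvent algorithm of Sun, Zhang, and Zhang is studied for the variational inequality $VI(C,F+G)$ with continuous data in a Hilbert space. Its contraction hypothesis is replaced by a condition on circulation around triangles (curl). Suppose that $P$ is continuous and monotone with curl at most $\omega$, that $M-cG-P-aI$ is $q$-Lipschitz, and that $M+cF-P$ is $p$-strongly monotone with curl at most $\nu$. The exact unrelaxed algorithm with step $c$ is proved to converge on every such problem if and only if
$$q+\sqrt{a^2+\omega^2}<\sqrt{p^2+(\omega-\nu)_+^2}.$$
None of $M,F,G$ has to be Lipschitz or a gradient. Vanishing errors and, under further monotonicity assumptions, variable steps are also treated. For the relaxed algorithm, the best worst-case convergence factor is found when $P$ is Lipschitz. For every relaxation parameter other than 1, a periodic orbit with a gradient kernel is constructed on a semidefinite cone.

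## 1. Introduction

Variational inequalities model equilibrium problems in mechanics, economics, and optimization [2, 3]. Many methods for solving them repeat the step
$$x\mapsto (M+cT)^{-1}(Mx-cGx),\qquad T=F+N_C, \tag{1.1}$$
where $N_C$ is the normal cone of the feasible set and $M$ is a possibly nonlinear mapping chosen to simplify the subproblem. We call $M-cG$ the kernel. Sun, Zhang, and Zhang [1, Theorem 4.6] proved that a relaxed version of (1.1), with summable errors, converges on the positive semidefinite cone. They assume that all mappings are Lipschitz, that $F$ is strongly monotone, and that the Lipschitz constant of the kernel is smaller than the strong monotonicity modulus of $M$.

There are three classical ways to prove convergence of (1.1). Contraction arguments [1, 4–6] need a kernel with a small Lipschitz constant. The auxiliary problem and Bregman theories [7–9] need $M$ to be a gradient. Descent of the objective function [10] needs $F+G$ to be a gradient. Nonsymmetric kernels have also been handled by tying them to the problem through a cocoercivity-type condition [11] or monotonicity of pairs [12].

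Warped resolvent methods [13, 14], including the recent inexact method [15], change the algorithm by adding a projection correction. They cover merely monotone problems, and their standard convergence criteria ask for a strongly monotone Lipschitz kernel.

In this paper we keep the algorithm of [1] and prove one criterion that joins the three classical mechanisms for strongly monotone problems (Theorem 4.4). It applies when nothing is Lipschitz and nothing is a gradient. It is also necessary, for every value of its five constants, for convergence on the whole class that those constants define (Theorem 5.1).

To see the gain, let $G=0$, let $M$ be $a$-strongly monotone and $b$-Lipschitz, and let $F$ be $m$-strongly monotone. The contraction argument requires $b<a+cm$. Our criterion replaces $b$ by $\sqrt{a^2+(\operatorname{curl}M)^2}$, which is never larger and can be finite when $b=\infty$. Moreover, if
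$$\operatorname{curl}M\cdot\operatorname{curl}F<am,$$
the exact unrelaxed algorithm converges for every sequence of steps with infinite sum (Theorem 4.5). To our knowledge, these criteria are new. They concern the unrelaxed algorithm, and Theorem 5.2 shows that this restriction cannot be dropped. Relaxation is treated in Theorem 4.6, which contains the theorem of [1].

Several tools are borrowed. Line integrals of nonconservative monotone mappings were used by Gemp and Mahadevan [16] and by Vyas and Bullins [17], who give a three-point identity with a circulation term. The test point in our main proof corresponds to a one-step multiplier in absolute stability theory [18, 19]. The planar reduction in Theorem 4.6 is in the spirit of scaled relative graphs [20], and the use of convex interpolation to build cycles follows [21].

Section 2 collects preliminary facts, and Section 3 studies operators with bounded curl. Section 4 proves the convergence theorems. Section 5 establishes their sharpness on semidefinite problems and gives an example.

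## 2. Preliminaries

Throughout, $H\ne\{0\}$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. The setting of [1] is $H=S^n$, the symmetric matrices with the trace inner product, and $C=S^n_+$. Convergence means convergence in norm. We write $t_+=\max\{t,0\}$ and
$$|u\wedge v|=\big(\|u\|^2\|v\|^2-\langle u,v\rangle^2\big)^{1/2}.$$
This quantity does not change when a multiple of one vector is added to the other. For real $s,t$, the Cauchy–Schwarz inequality in $\mathbb R^2$ gives
$$s\langle u,v\rangle+t|u\wedge v|\le\sqrt{s^2+t^2}\,\|u\|\|v\|. \tag{2.1}$$

*Definition 2.1.* Let $s\ge0$. A mapping $R$ is $s$-monotone if $\langle Rx-Ry,x-y\rangle\ge s\|x-y\|^2$ on its domain. It is called monotone when $s=0$ and $s$-strongly monotone when $s>0$. The problem $VI(C,R)$ asks for $x^*\in C$ such that $\langle Rx^*,z-x^*\rangle\ge0$ for all $z\in C$.

**Lemma 2.2** (see [3, Chapter III]). *If $R:C\to H$ is continuous and strongly monotone, then $VI(C,R)$ has exactly one solution.*

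Consequently, if $M+cF$ is continuous and strongly monotone on $C$, then the resolvent $J^M_{cT}=(M+cT)^{-1}$ is single-valued and defined on all of $H$.

**Lemma 2.3.** *Let $0\in C$ and $\lambda>0$. Let $V:C\to\mathbb R$ satisfy $V(x)\ge\lambda\|x\|^2$, and $V(x)\to0$ as $x\to0$. Suppose that $y^k\in C$ and*
$$V(y^k)\le V(y^{k-1})-t_k\big(\|y^k\|^2-\delta_k\big),$$
*where $t_k>0$, $\sum t_k=\infty$, and $\delta_k\to0$. Then $y^k\to0$.*

*Proof.* Given $\varepsilon>0$, choose $r>0$ such that $V(x)\le\varepsilon$ whenever $\|x\|\le r$. For all large $k$, we have $\delta_k\le r^2/2$, so either $V(y^k)\le\varepsilon$ or $V(y^k)\le V(y^{k-1})-t_kr^2/2$. Since $V\ge0$ and $\sum t_k=\infty$, the first alternative occurs at some such $k$. By induction it then holds at all later indices. Thus $V(y^k)\to0$, and $y^k\to0$. □

## 3. Operators with bounded curl

*Definition 3.1.* Let $D\subset H$ be convex and let $R:D\to H$ be continuous. Put
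$$\mathcal I_R(x,y)=\int_0^1\langle R(x+t(y-x)),y-x\rangle\,dt.$$
We denote by $\operatorname{curl}R$ the least $\omega\ge0$ such that
$$|\mathcal I_R(z,x)+\mathcal I_R(x,y)+\mathcal I_R(y,z)|\le\omega\,|(x-z)\wedge(y-z)|,\qquad\forall x,y,z\in D. \tag{3.1}$$
If there is no such number, $\operatorname{curl}R=\infty$.

**Proposition 3.2.** *The following properties hold.*

(a) *The curl is subadditive and absolutely homogeneous. It is unchanged by adding the gradient of a $C^1$ function.*

(b) *If $R:H\to H$ is $C^1$, then $\operatorname{curl}R=\frac12\sup_x\|R'(x)-R'(x)^*\|$.*

(c) *If $R$ is $a$-monotone and $b$-Lipschitz, with $0\le a\le b$, then $\operatorname{curl}R\le\sqrt{b^2-a^2}$.*

*Proof.* Part (a) follows from the definition. Degenerate triangles have zero circulation. For any other triangle, restrict $R$ to it and project the values onto its plane. In orthonormal coordinates, we obtain a Lipschitz planar field with a Jacobian $A$ almost everywhere.

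By Green's formula, the circulation is $\pm\int(A_{21}-A_{12})$, taken over a triangle of area $\frac12|(x-z)\wedge(y-z)|$. This gives the upper bound in (b), and shrinking triangles give the reverse bound.

For (c), let $Q$ be the rotation through a right angle. The matrix $\frac12(A+Q^TAQ)$ has norm at most $b$. It acts as multiplication by the complex number $\frac12\operatorname{tr}A+\frac i2(A_{21}-A_{12})$, whose real part is at least $a$. Hence $\frac12|A_{21}-A_{12}|\le\sqrt{b^2-a^2}$. □

When $0\in D$, define
$$\varphi_R(x)=\mathcal I_R(0,x),\qquad \psi_R(x)=\langle Rx,x\rangle-\varphi_R(x).$$
Both functions depend linearly on $R$ and tend to zero as $x\to0$. For a gradient, they are the increment of the potential and a Bregman distance.

**Lemma 3.3.** *Let $0\in D$, and let $R:D\to H$ be continuous and $s$-monotone. Then*
$$\varphi_R(x)\ge\langle R0,x\rangle,\qquad \tfrac s2\|x\|^2\le\psi_R(x)\le\langle Rx-R0,x\rangle. \tag{3.2}$$
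*If $\operatorname{curl}R\le\omega<\infty$, then also*
$$\varphi_R(y)-\varphi_R(x)\le\langle Ry,y-x\rangle-\tfrac s2\|x-y\|^2+\omega|x\wedge y|, \tag{3.3}$$
$$\psi_R(y)-\psi_R(x)\le\langle Ry-Rx,y\rangle-\tfrac s2\|x-y\|^2+\omega|x\wedge y|. \tag{3.4}$$

*Proof.* Integrating the monotonicity inequality along a segment gives
$$\langle Rx,y-x\rangle+\tfrac s2\|x-y\|^2\le\mathcal I_R(x,y)\le\langle Ry,y-x\rangle-\tfrac s2\|x-y\|^2.$$
Applied to the segment from $0$ to $x$, this yields (3.2). Combined with (3.1) at $z=0$, it yields (3.3). To obtain (3.4), interchange $x$ and $y$ in (3.3) and add $\langle Ry,y\rangle-\langle Rx,x\rangle$. □

## 4. Convergence of the algorithm for variational inequalities

Let $M,G:H\to H$ and $F:C\to H$ be continuous, and put $T=F+N_C$. The mapping $x\mapsto M(Ax,Bx)$ of [1] is written here as $M$. For steps $c_k>0$, put $K_k=M-c_kG$.

**Assumption 4.1.** There are a continuous mapping $P:H\to H$ and constants $a\in\mathbb R$, $p>0$, $q,\omega\in[0,\infty)$, and $\nu\in[0,\infty]$ such that, for every $k$:

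1. $P$ is monotone and $\operatorname{curl}P\le\omega$.
2. $E_k=M-c_kG-P-aI$ is $q$-Lipschitz.
3. $B_k=M+c_kF-P$ is $p$-strongly monotone on $C$.
4. Either $\nu=\infty$, or the steps are constant and $\operatorname{curl}B_k\le\nu$.

The mapping $P$ is a part common to the forward and backward steps. It is used only in the analysis. Since $M+c_kF=P+B_k$ is strongly monotone, the resolvents are well defined.

*Remark 4.2.* The choice $P=0$, $a=0$ describes the contraction setting. At the other extreme, let $c_k=c$, let $M-cG$ be $a$-monotone, and let $F+G$ be $m$-strongly monotone. If $M-cG$ has finite curl, then $P=M-cG-aI$ gives
$$q=0,\qquad p=a+cm,\qquad \omega=\operatorname{curl}(M-cG),\qquad \nu=c\operatorname{curl}(F+G).$$
Condition (4.2) below then holds automatically in the Bregman case $\omega=0$ and in the descent case $\nu=0$.

**Algorithm 4.3** ([1, Algorithm 4.5], without the stopping test).

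*Data.* $x^0\in H$ and sequences $c_k>0$, $\rho_k>0$, $\varepsilon_k\ge0$. Start with $k=0$.

*Step 1.* Choose $w^k$ with $\|w^k-y^k\|\le\varepsilon_k$, where $y^k=J^M_{c_kT}(K_kx^k)$.

*Step 2.* Put $x^{k+1}=(1-\rho_k)x^k+\rho_kw^k$, increase $k$, and return to Step 1.

The algorithm is *exact* if $\varepsilon_k\equiv0$ and *unrelaxed* if $\rho_k\equiv1$. The point $y^k\in C$ is characterized by
$$\langle My^k+c_kFy^k-K_kx^k,\;y^k-z\rangle\le0,\qquad\forall z\in C. \tag{4.1}$$

**Theorem 4.4.** *Let Assumption 4.1 hold, and suppose that*
$$q+\sqrt{a^2+\omega^2}<\sqrt{p^2+(\omega-\nu)_+^2}. \tag{4.2}$$
*Then $VI(C,F+G)$ has a unique solution $x^*$. If $\rho_k\equiv1$, $\varepsilon_k\to0$, and $Pw^k-Py^k\to0$, then $x^k\to x^*$ from every starting point. If, in addition, the algorithm is exact and $P$ is Lipschitz near $x^*$, the convergence is R-linear.*

The condition $Pw^k-Py^k\to0$ is automatic if the algorithm is exact, or if $\varepsilon_k\to0$ and $P$ is uniformly continuous.

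*Proof.* Put $\theta=(1-\nu/\omega)_+$, with $\theta=0$ if $\omega=0$, and let
$$\kappa=\sqrt{a^2+\omega^2},\qquad \chi=\sqrt{p^2+\theta^2\omega^2},\qquad h=\frac{\theta\kappa}{\chi}.$$
Condition (4.2) says that $q+\kappa<\chi$. Thus $0\le h<1$. Since $\chi\le\sqrt{p^2+\omega^2}$, we first obtain $p>|a|$, and then $q<\chi-\kappa\le p-|a|$. Hence
$$c_k(F+G)=B_k-E_k-aI$$
is strongly monotone on $C$, and Lemma 2.2 provides $x^*$. The hypotheses are invariant under translation, so we assume that $x^*=0$.

Define $R_k=B_k-pI-E_k0$. This mapping is monotone, and $R_k0=c_k(F+G)(0)$. Because $0$ solves the problem,
$$\langle R_kz,z\rangle\ge\varphi_{R_k}(z)\ge0,\qquad\forall z\in C. \tag{4.3}$$
If $h>0$, then $\nu<\omega$, so $R_k=R$ is independent of $k$ and $\operatorname{curl}R\le\nu=(1-\theta)\omega$. If $h=0$, all terms multiplied by $h$ below are omitted.

Fix $k\ge1$ and write $x=y^{k-1}$, $y=y^k$, and $e^k=K_kw^{k-1}-K_ky^{k-1}$. Then
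$$\|e^k\|\le\|Pw^{k-1}-Py^{k-1}\|+(|a|+q)\varepsilon_{k-1}\to0.$$
We test (4.1) at $z=hx$. This point belongs to $C$, since it lies between the solution and $x$. With
$$u=y-hx=(1-h)y+h(y-x),$$
we obtain
$$\langle Py-Px,u\rangle+\langle R_ky,u\rangle+\langle py-ax,u\rangle\le\big(q\|x\|+\|e^k\|\big)\|u\|. \tag{4.4}$$
By monotonicity of $P$ and (3.4),
$$\langle Py-Px,u\rangle\ge(1-h)\big[\psi_P(y)-\psi_P(x)-\omega|x\wedge y|\big]. \tag{4.5}$$
By (4.3) and (3.3),
$$\langle R_ky,u\rangle\ge h\big[\varphi_R(y)-\varphi_R(x)-\nu|x\wedge y|\big]. \tag{4.6}$$
Note that $(1-h)\omega+h\nu=(1-h\theta)\omega$ and $|x\wedge y|=|x\wedge u|$.

Let $\lambda=(p-\theta a)/2>0$, and define on $C$
$$V=(1-h)\psi_P+h\varphi_R+\lambda\|\cdot\|^2.$$
By (3.2) and (4.3), $V$ has the properties required in Lemma 2.3. Substituting $y=u+hx$ gives the identity
$$\lambda\big(\|y\|^2-\|x\|^2\big)-\langle py-ax,u\rangle=-A_1\|u\|^2-A_2\|x\|^2+(1-h\theta)a\langle x,u\rangle,$$
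where
$$A_1=\frac{p+\theta a}{2}>0,\qquad A_2=(1-h^2)\frac{p-\theta a}{2}>0.$$
Combining this identity with (4.4)–(4.6), and then using (2.1), we find
$$V(y)-V(x)\le-A_1\|u\|^2-A_2\|x\|^2+\big[(1-h\theta)\kappa+q\big]\|x\|\|u\|+\|e^k\|\|u\|. \tag{4.7}$$
Now $p^2-\theta^2a^2=\chi^2-\theta^2\kappa^2=(1-h^2)\chi^2$. Therefore
$$2\sqrt{A_1A_2}=(1-h^2)\chi=\chi-h\theta\kappa>(1-h\theta)\kappa+q,$$
where the last inequality is exactly (4.2).

The quadratic form in $(\|u\|,\|x\|)$ in (4.7) is thus negative definite. Since $\|y\|\le\|u\|+\|x\|$, Young's inequality gives a constant $\eta>0$, independent of $k$, such that
$$V(y)-V(x)\le-\eta\big(\|x\|^2+\|y\|^2\big)+\eta^{-1}\|e^k\|^2. \tag{4.8}$$
Lemma 2.3 yields $y^k\to0$, and hence $x^{k+1}=w^k\to0$.

Finally, let the algorithm be exact and let $P$ be Lipschitz near $0$. Testing (4.1) at $z=0$ gives
$$\langle R_ky,y\rangle\le\langle Px-Py+ax+E_kx-E_k0,\,y\rangle.$$
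Together with (3.2) and (4.3), this shows that $V(y)\le L(\|x\|^2+\|y\|^2)$ for some constant $L>0$ and all large $k$. By (4.8), $(1+\eta/L)V(y^k)\le V(y^{k-1})$ for these $k$. The convergence is therefore R-linear. □

The next theorem allows the steps to vary freely while still using both curls.

**Theorem 4.5.** *Let $F$ be $m$-strongly monotone, let $G$ be monotone, and let $\operatorname{curl}(F+G)\le\nu\le\infty$. Suppose that every $K_k$ is $a$-strongly monotone with $\operatorname{curl}K_k\le\omega<\infty$. Let $\sum c_k=\infty$ and put $c=\inf_k c_k$. Assume either that $\nu<\infty$ and*
$$\omega\nu<am, \tag{4.9}$$
*or that $c>0$ and*
$$a^2+\omega^2<(a+cm)^2+(\omega-c\nu)_+^2. \tag{4.10}$$
*If $\rho_k\equiv1$, $\varepsilon_k\to0$, and $\|K_kw^{k-1}-K_ky^{k-1}\|/c_k\to0$, then $x^k$ converges to the unique solution of $VI(C,F+G)$.*

*Proof.* The mappings $A=F+G$ and $M=K_k+c_kG$ are strongly monotone with moduli $m$ and $a$. Thus the solution and the resolvents exist. Translate the solution to $0$.

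Increasing $\omega$ and $\nu$ slightly, we may assume that both are positive. There is then a number $\beta\ge0$ with
$$(\omega+\beta\nu)^2<(c+2\beta)m(2a+cm). \tag{4.11}$$
Under (4.9), take $\beta=\omega/\nu$. Under (4.10) with $c\nu\ge\omega$, take $\beta=0$ and omit all terms containing $\beta$. Under (4.10) with $c\nu<\omega$, take $\beta=(\omega-c\nu)/\nu$. In this last case, both (4.10) and (4.11) reduce to $\nu(2\omega-c\nu)<m(2a+cm)$.

Define $x,y,e^k$ as in the preceding proof, and let $d=x-y$. Inequality (4.1) becomes
$$\langle K_ky-K_kx+c_kAy-e^k,\;y-z\rangle\le0,\qquad\forall z\in C. \tag{4.12}$$
By (3.2), $\psi_G(x)\ge0$ and
$$\langle Ay,y\rangle-\psi_G(y)\ge\langle Fy-F0,y\rangle+\langle A0,y\rangle\ge m\|y\|^2.$$
Use (4.12) at $z=0$, inequality (3.4) for $K_k$, and the identity $\psi_M=\psi_{K_k}+c_k\psi_G$. This gives
$$\psi_M(y)-\psi_M(x)\le-c_km\|y\|^2-\tfrac a2\|d\|^2+\omega|y\wedge d|+\|e^k\|\|y\|.$$
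When $\beta>0$, we also use (4.12) at $z=x$ and (3.3) for $A$:
$$\varphi_A(y)-\varphi_A(x)\le-\Big(\frac a{c_k}+\frac m2\Big)\|d\|^2+\nu|y\wedge d|+\frac{\|e^k\|\|d\|}{c_k}.$$

Let $V=\psi_M+\beta\varphi_A+\frac{cm}2\|\cdot\|^2$, so that $V\ge\frac a2\|\cdot\|^2$ on $C$. Since $\|y\|^2-\|x\|^2=-2\langle y,d\rangle-\|d\|^2$, inequality (2.1) gives
$$V(y)-V(x)\le-c_km\|y\|^2-D_k\|d\|^2+Z\|y\|\|d\|+\|e^k\|\Big(\|y\|+\frac{\beta\|d\|}{c_k}\Big),$$
where
$$D_k=\frac{a+cm+\beta m}{2}+\frac{\beta a}{c_k},\qquad Z=\sqrt{c^2m^2+(\omega+\beta\nu)^2}.$$
By $c_k\ge c$ and (4.11),
$$4c_kmD_k\ge c^2m^2+(c+2\beta)m(2a+cm)>Z^2.$$
Hence $Z\le2(1-2\eta)\sqrt{c_kmD_k}$ for some $\eta\in(0,\frac12)$ independent of $k$. Young's inequality now yields
$$V(y)-V(x)\le-\eta c_km\|y\|^2+\frac1{4\eta}\Big(\frac1m+\frac\beta a\Big)\frac{\|e^k\|^2}{c_k}.$$
Lemma 2.3 applies with $t_k=\eta mc_k$. Thus $y^k\to0$ and $x^k\to0$. □

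We now admit relaxation. Theorem 5.2 will show that the curl conditions alone no longer suffice.

**Theorem 4.6.** *Let $x^*$ solve $VI(C,F+G)$. Suppose that, at each step, conditions 2 and 3 of Assumption 4.1 hold with a monotone $P$ for which $aI+P$ is $b$-Lipschitz. Here $P,a,b,p,q$ may depend on $k$. Define*
$$r_k=\sup\Big|1-\rho_k+\rho_k\frac{a+\zeta+\xi}{\tau+\zeta}\Big|, \tag{4.13}$$
*where the supremum is over complex numbers satisfying*
$$\operatorname{Re}\zeta\ge0,\qquad|a+\zeta|\le b,\qquad|\xi|\le q,\qquad\operatorname{Re}\tau\ge p.$$
*Then*
$$\|x^{k+1}-x^*\|\le r_k\|x^k-x^*\|+\rho_k\varepsilon_k,$$
*and no smaller factor is valid for all such problems. In particular, $x^k\to x^*$ if $\limsup r_k<1$ and $\varepsilon_k\to0$.*

*Proof.* Assume that $x^*=0$, and write $x=x^k$ and $y=y^k$. By (4.1) at $z=0$ and (4.3), the vector
$$v=Px-Py+ax+E_kx-E_k0$$
satisfies $\langle v,y\rangle\ge p\|y\|^2$. Letting $\tau\to\infty$ in (4.13) shows that $r_k\ge|1-\rho_k|$. This settles the case $y=0$.

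If $y\ne0$, identify $\operatorname{span}\{x,y\}$ isometrically with a real subspace of $\mathbb C$. Write the orthogonal projections of $Px-Py$, $E_kx-E_k0$, and $v$ onto this subspace as $\zeta(x-y)$, $\xi x$, and $\tau y$. Take $\zeta=(-a)_+$ if $x=y$, and $\xi=0$ if $x=0$. These numbers satisfy the stated constraints, and
$$(\tau+\zeta)y=(a+\zeta+\xi)x.$$
Therefore $\|(1-\rho_k)x+\rho_ky\|\le r_k\|x\|$, which proves the estimate. If $\limsup r_k<1$, then $\rho_k$ is bounded, and convergence follows.

Conversely, given admissible $\zeta,\xi,\tau$ and $c>0$, take $C=H=\mathbb C$ and the multiplication operators
$$P=\zeta,\qquad M=cF=\tfrac12(\tau+\zeta),\qquad cG=M-(a+\zeta+\xi). \tag{4.14}$$
They satisfy the hypotheses. An exact step multiplies the iterate by the number whose modulus appears in (4.13). □

*Remark 4.7.* Under the assumptions of [1, Theorem 4.6], $M$ is $a_0$-strongly monotone, $F$ is $m$-strongly monotone, and $c_k\ge c>0$. Condition (4.10) of that paper makes $K_k$ Lipschitz with a constant $q_k=\ell_ka_0$, where $\ell_k<1$. The unrelaxed case is therefore Theorem 4.4 with
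$$P=0,\qquad a=\omega=0,\qquad \nu=\infty,\qquad q=a_0,\qquad p=a_0+cm.$$
For relaxation, the proof in [1] uses $0<R_m\le\rho_k\le R_M<2(1-\ell_k)/(1+3\ell_k)$. We take this range from formulas (4.15) and (4.20) there, since formula (4.11) there prints the denominator squared. The range implies $\rho_k\ell_k\le1-|1-\rho_k|$. With $t=a_0/(a_0+cm)<1$, Theorem 4.6 for $P=0$ and $a=b=0$ gives
$$r_k\le|1-\rho_k|+t\rho_k\ell_k\le t+(1-t)|1-\rho_k|.$$
Thus $\sup r_k<1$, and the relaxed case follows as well. In both cases, the errors need only tend to zero.

## 5. Sharpness on the semidefinite cone

We use the following embedding. Suppose that an exact orbit $(x^k,y^k)$ of an unconstrained problem in $\mathbb R^N$ is bounded. Translate it into the nonnegative orthant and identify $\mathbb R^N$ with the diagonal matrices in $S^N$. Extend each mapping by a suitable multiple of the identity on the off-diagonal subspace. The orbit satisfies (4.1) for $C=S^N_+$, so it is also an orbit of the semidefinite problem.

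**Theorem 5.1.** *Fix $c>0$, and consider the exact unrelaxed algorithm with $c_k\equiv c$ on $C=S^2_+$.*

(a) *If constants $a,p,q,\omega,\nu$ in the ranges of Assumption 4.1 violate (4.2), then some affine problem satisfying that assumption has a nonconvergent orbit. The mappings $M$ and $F$ can be taken strongly monotone, and so can $F+G$ when $p>a+q$.*

(b) *If $a,m>0$ and (4.10) fails, then some affine problem with $G=0$ satisfies the monotonicity and curl hypotheses of Theorem 4.5 and has a nonconvergent orbit. For finite $\nu$ with $\omega\nu>am$, this happens for every sufficiently small $c$.*

*Proof.* (a) First suppose that $p>a+q$. The continuous function
$$t\mapsto q+|a+t+i\omega|-|p+t+i(\omega-\nu)_+|$$
is nonnegative at $t=0$ and tends to $q+a-p<0$ as $t\to\infty$. Let $t\ge0$ be a zero. Put $\zeta=t+i\omega$ and $\tau=p-i\min\{\omega,\nu\}$. Choose $\xi$ with $|\xi|=q$ and $|a+\zeta+\xi|=|a+\zeta|+q$.

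By Proposition 3.2(b), the mappings (4.14) satisfy Assumption 4.1. Each step multiplies the iterate by $(a+\zeta+\xi)/(\tau+\zeta)$. This number has modulus 1, and it differs from 1 because $\operatorname{Re}(\tau-a-\xi)>0$. Every nonzero orbit is therefore bounded and nonconvergent. Apply the embedding, using (4.14) with $\zeta=\xi=0$ and $\tau=p$ on the off-diagonal subspace.

If $p\le a+q$, work directly on $S^2$. Take $P=0$ and $M=cF=\frac p2I$, and define $G$ by $(M-cG)x=(a+q)x+pI_2$, where $I_2$ is the identity matrix. Starting at zero, we get $x^{k+1}=\frac{a+q}{p}x^k+I_2$, which is unbounded.

(b) On $\mathbb C$, take $M=a+t+i\omega$ and $F=m-i\min\{\nu,\omega/c\}$. As above, some $t\ge0$ gives $|M|=|M+cF|$, and the iteration is a nontrivial rotation. Extend by $M=aI$ and $F=mI$ off the diagonal. For $c\nu<\omega$, condition (4.10) reads $\nu(2\omega-c\nu)<m(2a+cm)$. If $\omega\nu>am$, this fails for all small $c$. □

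The next result shows that even under-relaxation can destroy convergence.

**Theorem 5.2.** *For every $\rho>0$ with $\rho\ne1$, there are an integer $N$, a strongly convex function $f:S^N\to\mathbb R$ with Lipschitz gradient, and an affine strongly monotone $F$ with the following property. For $C=S^N_+$, $M=\nabla f$, $G=0$, $c_k\equiv1$, and $\rho_k\equiv\rho$, the exact algorithm has a nonconstant periodic orbit.*

These data satisfy (4.2) with $P=M$ and $a=q=\omega=0$. The unrelaxed algorithm therefore converges on the same problem.

*Proof.* We first recall an interpolation argument. Suppose that finitely many points $z_i\in\mathbb R^N$, values $f_i$, and vectors $v_i$ satisfy
$$f_j>f_i+\langle v_i,z_j-z_i\rangle,\qquad i\ne j. \tag{5.1}$$
For small $\delta>0$, only the $i$th term of
$$\max_i\big\{f_i+\langle v_i,z-z_i\rangle+\delta\|z-z_i\|^2\big\}$$
is active near $z_i$. This maximum equals $\delta\|z\|^2$ plus a Lipschitz convex function. Convolving it with an even mollifier of small support gives a strongly convex $f$ with Lipschitz gradient and $\nabla f(z_i)=v_i$.

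By this argument and the embedding, it suffices to construct periodic points $x_j,y_j\in\mathbb R^N$, interpolation data satisfying (5.1), and an affine strongly monotone $F$ such that
$$x_{j+1}=(1-\rho)x_j+\rho y_j,\qquad Fy_j=\nabla f(x_j)-\nabla f(y_j). \tag{5.2}$$

*Case $\rho>1$.* In $\mathbb C$, let $z=1+(i-1)/\rho$. Then $|z|<1$ and $\operatorname{Re}z>0$. For $j$ modulo 4, put $x_j=i^j$ and $y_j=i^jz$. Prescribe the value $(1-|z|)/2$ and gradient $x_j$ at $x_j$. Prescribe the value $0$ and gradient $\epsilon y_j$ at $y_j$. For small $\epsilon>0$, condition (5.1) holds, and multiplication by $z^{-1}-\epsilon$ is a strongly monotone $F$ satisfying (5.2).

*Case $0<\rho<1$.* Put $\sigma=1-\rho$, $t=2/\sigma$, and $W=2t+6$. Choose an integer $l\ge2$ with $\sigma^lW<\rho$, and let $N=2l+1$. Indices are taken modulo $N$. Let $y_0,\dots,y_{N-1}$ be the standard basis of $\mathbb R^N$, let $Uy_j=y_{j+1}$ be the cyclic shift, and put
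$$x_j=\frac{\rho}{1-\sigma^N}\sum_{s=1}^N\sigma^{s-1}y_{j-s}.$$
Then $x_{j+1}=\sigma x_j+\rho y_j$, and each coordinate of $x_j$ is at most $1/(1+\sigma)$.

Define $g\in\mathbb R^N$ by
$$g_0=-1,\qquad g_1=\dots=g_l=-W,\qquad g_{l+1}=\dots=g_{N-2}=0,\qquad g_{N-1}=\gamma.$$
To choose $\gamma$, set $X_0=0$ and $X_{j+1}=\sigma X_j+\rho g_j$. Then $-W\le X_j<0$ for $1\le j\le N-1$, and $X_{N-1}=\sigma^{l-1}X_{l+1}$. The choice $\gamma=-\sigma X_{N-1}/\rho$ gives $0<\gamma<1$ and $X_N=0$. The sequence $\langle g,x_j\rangle$ is periodic and obeys the same recursion, so it equals $X_j$.

Prescribe the value $0$ and gradient $U^jg$ at $x_j$. Prescribe the value $1$ and gradient $ty_j$ at $y_j$. By cyclic symmetry, (5.1) reduces to
$$\begin{aligned}
\langle g,x_j-x_0\rangle&=X_j<0 &&(j\ne0),\\
\langle g,y_j-x_0\rangle&=g_j<1,\\
\langle ty_0,y_j-y_0\rangle&=-t<0 &&(j\ne0),\\
\langle ty_0,x_j-y_0\rangle&\le-\frac{2}{1+\sigma}<-1,
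\end{aligned}$$
and all four hold.

Let $L$ be the linear mapping with $Ly_j=U^jg-ty_j$, and let $\mathbf 1=(1,\dots,1)$. For $j\ne0$, the sum $g_j+g_{-j}$ equals $-W+\gamma$ if $j=\pm1$, and $-W$ otherwise. Hence
$$L+L^T+W\mathbf 1\mathbf 1^T=4I+\gamma(U+U^T)\succeq2I.$$
Thus $Fx=Lx+\frac W2(\langle\mathbf 1,x\rangle-1)\mathbf 1$ is 1-strongly monotone. Since $Fy_j=Ly_j$, it satisfies (5.2). □

We close with a problem that lies outside the three classical settings.

*Example 5.3.* Let $n\ge2$, $m>0$, and $Z\in S^n$, and let $\Omega_1,\Omega_2$ be nonzero skew-symmetric matrices. On $S^n$, define
$$M(X)=X+X^3+\Omega_1X-X\Omega_1,\qquad G(X)=X^3,$$
$$F(X)=mX+e^X+\Omega_2X-X\Omega_2+Z.$$
Let $0<c_k\le\frac12$ and $\sum c_k=\infty$. None of $M,F,G,K_k$ is globally Lipschitz, and none of $M,K_k,F+G$ is a gradient.

The mappings $X^3$ and $e^X$ are gradients of convex trace functions. Each commutator is skew-adjoint on $S^n$, with norm at most $2\|\Omega_i\|_2$, where $\|\cdot\|_2$ is the spectral norm. The monotonicity and curl hypotheses of Theorem 4.5 therefore hold with $a=1$, $\omega=2\|\Omega_1\|_2$, and $\nu=2\|\Omega_2\|_2$. If
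$$4\|\Omega_1\|_2\|\Omega_2\|_2<m,$$
the exact unrelaxed algorithm converges to the solution of $VI(S^n_+,F+G)$ from every starting matrix.

## References

[1] J. Sun, S. Zhang, and L. Zhang, "An algorithm based on resolvant operators for solving positively semidefinite variational inequalities," *Fixed Point Theory and Applications*, vol. 2007, Article ID 76040, 2007.

[2] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[3] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, 1980.

[4] Y.-P. Fang and N.-J. Huang, "H-monotone operator and resolvent operator technique for variational inclusions," *Applied Mathematics and Computation*, vol. 145, pp. 795–803, 2003.

[5] S. Dafermos, "An iterative scheme for variational inequalities," *Mathematical Programming*, vol. 26, pp. 40–47, 1983.

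[6] J.-S. Pang and D. Chan, "Iterative methods for variational and complementarity problems," *Mathematical Programming*, vol. 24, pp. 284–313, 1982.

[7] G. Cohen, "Auxiliary problem principle extended to variational inequalities," *Journal of Optimization Theory and Applications*, vol. 59, pp. 325–333, 1988.

[8] J. Eckstein, "Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming," *Mathematics of Operations Research*, vol. 18, pp. 202–226, 1993.

[9] M. N. Bùi and P. L. Combettes, "Bregman forward-backward operator splitting," *Set-Valued and Variational Analysis*, vol. 29, pp. 583–603, 2021.

[10] M. Patriksson, *Nonlinear Programming and Variational Inequality Problems: A Unified Approach*, Kluwer, 1999.

[11] A. Renaud and G. Cohen, "An extension of the auxiliary problem principle to nonsymmetric auxiliary operators," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 2, pp. 281–306, 1997.

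[12] B. K. Le, M. N. Dao, and M. Théra, "Solving non-monotone inclusions using monotonicity of pairs of operators," arXiv:2501.13637, 2025.

[13] M. N. Bùi and P. L. Combettes, "Warped proximal iterations for monotone inclusions," *Journal of Mathematical Analysis and Applications*, vol. 491, Article 124315, 2020.

[14] P. Giselsson, "Nonlinear forward-backward splitting with projection correction," *SIAM Journal on Optimization*, vol. 31, pp. 2199–2226, 2021.

[15] R. T. Marcavillaca and F. Roldán, "Inexact warped resolvent iterations," arXiv:2606.15426, 2026.

[16] I. Gemp and S. Mahadevan, "Online monotone optimization," arXiv:1608.07888, 2016.

[17] A. Vyas and B. Bullins, "Mirror-free proximal methods," arXiv:2603.20918, 2026.

[18] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control*, vol. 6, pp. 89–108, 1968.

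[19] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, pp. 57–95, 2016.

[20] E. K. Ryu, R. Hannah, and W. Yin, "Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry," *Mathematical Programming*, vol. 194, pp. 569–619, 2022.

[21] B. Goujaud, A. Dieuleveut, and A. Taylor, "Counter-examples in first-order optimization: a constructive approach," *IEEE Control Systems Letters*, vol. 7, 2023.
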